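\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\tran{\mathsf{T}}
\def\bfC{\mathbf{C}}
\def\bfP{\mathbf{P}}
\def\bfK{\mathbf{K}}
\def\bfa{\boldsymbol{a}}
\def\bfb{\boldsymbol{b}}
\def\bfu{\boldsymbol{u}}
\def\bfv{\boldsymbol{v}}
\def\bfp{\boldsymbol{p}}
\def\bfq{\boldsymbol{q}}
\def\bfx{\boldsymbol{x}}
\def\bfy{\boldsymbol{y}}
\def\ones{\boldsymbol{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Sharp Complexity of the Greenkhorn Algorithm\\ from an Arbitrary Initialization}
\author{Claude}
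\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Sinkhorn algorithm obeys one complexity bound from every positive initialization. To our knowledge, the corresponding bound for the vanilla Greenkhorn algorithm is known only when it is initialized at the marginals. We determine what a different initialization can cost. Let $L$ bound the ratio of the largest cost to the regularization parameter, let $\delta$ be the marginal tolerance, and let $R$ bound the logarithmic distance from the initial scaling vectors to the marginals. For $\delta\le 1/300$, $L\ge4\log(1/\delta)$ and $R\ge1$, the worst-case number of Greenkhorn iterations in exact arithmetic is
\[
\Theta\big(nL/\delta+n\log\min\{n,R\}+n\min\{n,\log^*R\}\big),
\]
where $\log^*$ is the iterated logarithm. The second term is attained on a rank-one kernel with uniform marginals. The third reaches $n^2$: every instance with positive marginals has an initialization, with tower-sized entries, from which Greenkhorn needs at least $n(n-1)$ iterations. On the other hand, for $\varepsilon\le\|\bfC\|_\infty$ the $O(n^2\|\bfC\|_\infty^2\log n/\varepsilon^2)$ complexity for optimal transport holds uniformly over all positive initializations of total mass at most $n^2$, including the one in the original algorithm.\\

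\noindent
\textbf{Keywords.} Optimal transport, Greenkhorn algorithm, initialization, lower bounds
\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two probability distributions through the cheapest coupling between them; see \cite{PC} for its history and applications. For positive probability vectors $\bfa,\bfb\in\R^n$ and a cost matrix $\bfC\in\R_+^{n\times n}$, it is the linear program
\begin{align}\label{eq:OT}
\min_{\bfP\in\Pi(\bfa,\bfb)}\la\bfC,\bfP\ra,\qquad
\Pi(\bfa,\bfb):=\{\bfP\in\R_+^{n\times n}:\bfP\ones=\bfa,\ \bfP^\tran\ones=\bfb\}.
\end{align}
Following Cuturi \cite{Cuturi}, one usually adds an entropic penalty of weight $\gamma>0$. The minimizer then has the form $\diag(\bfu)\bfK\diag(\bfv)$ with $\bfK=\exp(-\bfC/\gamma)$, so it can be found by rescaling rows and columns. The Sinkhorn algorithm rescales all rows and all columns in turn. The Greenkhorn algorithm of Altschuler, Weed and Rigollet \cite{AWR} rescales only the row or column that is furthest from its target.

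Both methods solve \eqref{eq:OT} to accuracy $\varepsilon$ in $O(n^2\|\bfC\|_\infty^3\log n/\varepsilon^3)$ operations \cite{AWR}. The exponent $3$ was reduced to $2$ in \cite{DGK} for Sinkhorn and in \cite{LHJ} for Greenkhorn, after lifting the marginals away from zero. Luo, Yang and Wei \cite{LYW} showed, by an equicontinuity property of the dual variables, that the lifting is unnecessary. Their two results differ in scope. The Sinkhorn bound holds from every positive initialization, because one sweep makes the dual variables equicontinuous. The Greenkhorn bound requires $(\bfu_0,\bfv_0)=(\bfa,\bfb)$. The earlier analysis of Kostic, Salzo and Pontil \cite{KSP}, which is also independent of the smallest marginal, uses the same initialization. These results therefore cover neither the original initialization $\bfK/\|\bfK\|_1$ of \cite{AWR}, nor the all-ones initialization of \cite{AG}, nor warm starts such as those studied for Sinkhorn in \cite{TC}.

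This raises the question of how far the restriction on the initialization can be removed. Lower bounds for the Sinkhorn iteration are given in \cite{He1,He2,Wang}, but they do not address this question, and we know of no earlier lower bound that does. We answer it up to absolute constants.

\textbf{Main contributions.} Let $L\ge1$ satisfy $\|\bfC\|_\infty\le\gamma L$, let $\delta\in(0,1]$ be the marginal tolerance, and let $M_0$ be the total mass of the initial matrix.
\begin{itemize}
\item From every positive initialization, Greenkhorn stops within
\[
O\big(nL/\delta+n\log n+n\min\{n,\log^*M_0\}\big)
\]
iterations (Theorem~\ref{thm:upper}). For $\varepsilon\le\|\bfC\|_\infty$, this extends the OT complexity of \cite{LYW} to all initializations with $M_0\le n^2$.
\item The term $n\log n$ is necessary, even when $\bfC=0$, the marginals are uniform and $M_0\le1$ (Theorem~\ref{thm:nlogn}). Sinkhorn solves this instance exactly with $2n$ row and column updates.
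\item The iterated logarithm is necessary as well. Every instance has an initialization from which, for $n(n-1)$ iterations, the rounded iterate is essentially no better than $\bfa\bfb^\tran$ (Theorem~\ref{thm:tower}). For large $n$, no other $f$-divergence in the greedy rule avoids a quadratic number of iterations in the worst case (Theorem~\ref{thm:rules}).
\end{itemize}
Theorem~\ref{thm:main} gives the sharp formula stated in the abstract. All results are in exact arithmetic and hold for every way of breaking ties. The quadratic lower bound uses towers of exponentials as initial values, and the upper bound shows that this is unavoidable when $L/\delta$ is bounded.

\textbf{Notation.} Throughout, $n\ge3$ and $\bfa,\bfb>0$. Logarithms are natural. Products, quotients, logarithms and exponentials of vectors act entrywise, and so do the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of matrices. We write $\osc(\bfx)=\max_i\bfx_i-\min_i\bfx_i$, and $KL(\bfp\|\bfq)=\la\bfp,\log(\bfp/\bfq)\ra$ for probability vectors. The number of times the logarithm must be applied to $x$ to reach a value at most $1$ is $\log^*x$, with $\log^*\infty=\infty$. For $t,p,q>0$ let
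\[
\psi(t)=t-1-\log t,\qquad \rho(p,q)=p\,\psi(q/p).
\]
We will often use
\begin{align}\label{eq:rho}
\rho(p,q)\le q-p\quad\text{if }q\ge p,\qquad \rho(p,q)\le p\log(p/q)\quad\text{if }q\le p.
\end{align}

\section{Greenkhorn and Its Upper Bound}\label{sec:upper}
We call a row or a column a \emph{line}. Its \emph{target} $p$ is the corresponding entry of $\bfa$ or $\bfb$. If its current sum is $q$, then its \emph{ratio} is $q/p$ and its \emph{score} is $\rho(p,q)$. To \emph{update} a line is to rescale it so that its sum equals its target. The update \emph{raises} the line if $q<p$ and \emph{lowers} it if $q>p$. Algorithm~\ref{alg:green} always updates a line of largest score.

\begin{algorithm}[ht!]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Greenkhorn \cite{AWR} from a given initialization}\label{alg:green}
\begin{algorithmic}
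\REQUIRE marginals $\bfa,\bfb$, kernel $\bfK$, tolerance $\delta\in(0,1]$, vectors $\bfu_0,\bfv_0>0$.
\STATE $k\leftarrow0$, $\bfP_0\leftarrow\diag(\bfu_0)\bfK\diag(\bfv_0)$
\WHILE{$E_k:=\|\bfP_k\ones-\bfa\|_1+\|\bfP_k^\tran\ones-\bfb\|_1>\delta$}
\STATE choose a line of $\bfP_k$ with the largest score, and set $(\bfu_{k+1},\bfv_{k+1})\leftarrow(\bfu_k,\bfv_k)$
\STATE if it is row $i$, set $(\bfu_{k+1})_i\leftarrow\bfa_i/(\bfK\bfv_k)_i$; if it is column $j$, set $(\bfv_{k+1})_j\leftarrow\bfb_j/(\bfK^\tran\bfu_k)_j$
\STATE $k\leftarrow k+1$, $\bfP_k\leftarrow\diag(\bfu_k)\bfK\diag(\bfv_k)$
\ENDWHILE
\ENSURE $\bfP_k$.
\end{algorithmic}
\end{algorithm}

Step $k$ takes $\bfP_k$ to $\bfP_{k+1}$. In the analysis we let the iteration run forever and write $N$ for the first $k$ with $E_k\le\delta$. Let $M_k=\|\bfP_k\|_1$, let $G_k$ be the largest score of $\bfP_k$, and let $S_k\le 2nG_k$ be the sum of its $2n$ scores. Note that $E_k\ge2|M_k-1|$ and $e^{-L}\le\bfK_{ij}\le1$. The \emph{radius} of the initialization is
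\[
\max\big\{\|\log(\bfu_0/\bfa)\|_\infty,\ \|\log(\bfv_0/\bfb)\|_\infty\big\}.
\]
Let $(\bfu_*,\bfv_*)$ scale $\bfK$ exactly to the marginals $\bfa,\bfb$. The dual optimality gap, divided by $\gamma$, is
\begin{align}\label{eq:T}
T_k=\la\bfa,\log(\bfu_*/\bfu_k)\ra+\la\bfb,\log(\bfv_*/\bfv_k)\ra+M_k-1\ge0.
\end{align}

We begin with three known lemmas. A short proof of the second is included in the appendix.

\begin{lemma}[{\cite[Lemmas 5 and 6]{AWR}}]\label{lem:gain}
Updating any line decreases the gap by exactly its score. Moreover, if $\bfx$ is a probability vector, $\bfy>0$ and $\sum_i\rho(\bfx_i,\bfy_i)\le1$, then $\|\bfx-\bfy\|_1^2\le7\sum_i\rho(\bfx_i,\bfy_i)$. In particular, $S_k\ge\min\{1,E_k^2/14\}$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.1]{LHJ}, \cite[Lemma 3.5]{LYW}}]\label{lem:radius}
If the initialization has radius at most $R$, then $(\bfu_*,\bfv_*)$ can be chosen so that $\|\log(\bfu_k/\bfu_*)\|_\infty$ and $\|\log(\bfv_k/\bfv_*)\|_\infty$ are at most $R+2L$ for all $k$.
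\end{lemma}

The rounding procedure of \cite{AWR} first scales down the rows that exceed their targets, and then the columns that do. It completes the resulting matrix $\bfP''$ to the coupling $\widehat\bfP=\bfP''+\bfx\bfy^\tran/\|\bfx\|_1$, where $\bfx=\bfa-\bfP''\ones$ and $\bfy=\bfb-(\bfP'')^\tran\ones$. Nothing is added if $\bfx=0$.

\begin{lemma}[{\cite[Lemma 3.1 and Remark 3.2]{LYW}}]\label{lem:round}
Let $\gamma=\varepsilon/(6\log n)$ and $\delta=\min\{1,\varepsilon/(8\|\bfC\|_\infty)\}$. If a matrix $\diag(\bfu)\bfK\diag(\bfv)$ with $\bfu,\bfv>0$ has marginal error at most $\delta$, then its rounding solves \eqref{eq:OT} to additive accuracy $\varepsilon$.
\end{lemma}

Earlier analyses of Greenkhorn bound $T_k$ by the marginal error times the distance in Lemma~\ref{lem:radius}, and this is how the initialization enters. The next lemma bounds $T_k$ using the current scores alone. It is a bounded-cost version of stability estimates for entropic plans, the closest being \cite[Theorems 1.1 and 1.2]{CCGT}; see also \cite{EN,GN}. We derive it from equicontinuity.

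\begin{lemma}\label{lem:gap}
For every initialization and every $k$,
\[
T_k\le S_k+L\min\{2\sqrt{S_k},4\}\qquad\text{and}\qquad M_k\le S_k+2.
\]
\end{lemma}
\begin{proof}
We drop the index $k$. For every $\bfy>0$, the entries of $\bfK\bfy$ and $\bfK^\tran\bfy$ lie in $[e^{-L}\|\bfy\|_1,\|\bfy\|_1]$. Hence
\begin{align}\label{eq:equi}
\osc(\log\bfK\bfy)\le L,\qquad\osc(\log\bfK^\tran\bfy)\le L,
\end{align}
which is the equicontinuity property of \cite[Lemma 2.6]{LYW}. For positive probability vectors $\bfp,\bfq$ define
\begin{align*}
F(\bfp,\bfq)&=\max_{\bfx,\bfy>0}\big\{\la\bfp,\log(\bfx/\bfp)\ra+\la\bfq,\log(\bfy/\bfq)\ra-\bfx^\tran\bfK\bfy+1\big\}\\
&=\max_{\bfy>0}\big\{\la\bfq,\log(\bfy/\bfq)\ra-\la\bfp,\log\bfK\bfy\ra\big\}.
\end{align*}
Any two probability vectors satisfy $|\la\bfp-\bfp',\bfx\ra|\le\frac12\osc(\bfx)\|\bfp-\bfp'\|_1$. By \eqref{eq:equi}, $F$ is therefore $L/2$-Lipschitz in $\bfp$ for the $\ell_1$-norm. By symmetry, the same holds in $\bfq$.

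Now take $\bfp=\bfP\ones/M$ and $\bfq=\bfP^\tran\ones/M$. Direct calculation gives
\begin{align}\label{eq:S}
S=KL(\bfa\|\bfp)+KL(\bfb\|\bfq)+2\psi(M).
\end{align}
The first objective defining $F(\bfp,\bfq)$ is concave in $(\log\bfx,\log\bfy)$ and stationary at $(\bfu/M,\bfv)$. Thus $F(\bfp,\bfq)=\la\bfp,\log(\bfu/\bfp)\ra+\la\bfq,\log(\bfv/\bfq)\ra-\log M$. Likewise $F(\bfa,\bfb)$ is attained at $(\bfu_*,\bfv_*)$. Substituting into \eqref{eq:T} yields
\begin{align*}
T={}&F(\bfa,\bfb)-F(\bfp,\bfq)+\la\bfp-\bfa,\log(\bfu/\bfp)\ra+\la\bfq-\bfb,\log(\bfv/\bfq)\ra\\
&+KL(\bfa\|\bfp)+KL(\bfb\|\bfq)+\psi(M).
\end{align*}
Since $\bfu/\bfp=M/(\bfK\bfv)$ and $\bfv/\bfq=M/(\bfK^\tran\bfu)$, another use of \eqref{eq:equi} gives
\[
T\le S+L\big(\|\bfa-\bfp\|_1+\|\bfb-\bfq\|_1\big).
\]
The sum in parentheses is at most $4$. It is also at most $2\sqrt S$, by \eqref{eq:S} and Pinsker's inequality. Finally, $S\ge2\psi(M)\ge M-2$.
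\end{proof}

It follows that a large gap contracts geometrically. Once the gap is $O(L)$, we can count iterations as in \cite{DGK,LHJ,LYW}.

\begin{lemma}\label{lem:finish}
For every $t\ge0$, we have $N\le t+4n\log(1+T_t/L)+62nL/\delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gain}, $T_k-T_{k+1}\ge S_k/(2n)$. If $T_k\ge8L$, then Lemma~\ref{lem:gap} gives $S_k\ge T_k/2$, so $T_{k+1}\le e^{-1/(4n)}T_k$. The gap is thus at most $8L$ within $\lceil4n\log(1+T_t/L)\rceil$ steps after $t$.

Suppose $T_k\le8L$. By Lemma~\ref{lem:gap}, either $S_k\ge T_k/2$ or $2L\sqrt{S_k}\ge T_k/2$. Since $L\ge1$, both cases give $S_k\ge T_k^2/(16L^2)$. As long as the gap is positive, $1/T_k$ therefore grows by at least $1/(32nL^2)$ per step. After $\lceil32nL/\delta\rceil$ further steps the gap is at most $L\delta$. Each step with $E_k>\delta$ decreases it by at least $\delta^2/(28n)$, so at most $28nL/\delta$ such steps remain.
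\end{proof}

The initial gap can be arbitrarily large, so Lemma~\ref{lem:finish} is not enough on its own. To do better, we keep track of the lines that have not yet been updated.

\begin{definition}[Fresh lines]
Fix a reference time $t$. A line is \emph{fresh} at time $k\ge t$ if none of the steps $t,\dots,k-1$ updates it. Let $W_k$ be the total mass of the entries of $\bfP_k$ whose row and column are both fresh.
\end{definition}

\begin{lemma}\label{lem:fresh}
For $k\ge t$ we have $W_k\le M_k\le W_k+2\le M_t+2$. The sum of a line that is not fresh exceeds its target by at most $1$.
\end{lemma}
\begin{proof}
The entries counted in $W_k$ have not changed since time $t$, so $W_k\le M_t$. Assign every other entry to whichever of its two lines was updated last. The entries assigned to a line have not changed since its last update, so they sum to at most its target. The row targets sum to $1$, and so do the column targets. Both claims follow.
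\end{proof}

\begin{lemma}\label{lem:burnR}
If the initialization has radius at most $R$, then $T_{4n}\le8R+24L$.
\end{lemma}
\begin{proof}
Take reference time $0$, and put $R'=R+2L$ and $Y_k=T_k-W_k$. By \eqref{eq:T} and Lemmas~\ref{lem:radius} and~\ref{lem:fresh}, $|Y_k|\le2R'+1$. A step on a line that is not fresh leaves $W_k$ unchanged, so it decreases $Y_k$ by $G_k$. A step on a fresh line with target $p$ increases the inner products in \eqref{eq:T} by at most $2R'p$, and increases $M_k-W_k$ by at most $p$. Together, the steps on fresh lines increase $Y_k$ by at most $4R'+2$.

Hence the values $G_k$ at all other steps sum to at most $8R'+4$. At least $2n$ of the first $4n$ steps are of this kind, so one of them has $S_k\le2nG_k\le8R'+4$. Lemma~\ref{lem:gap} gives $T_{4n}\le T_k\le8R'+4+4L\le8R+24L$.
\end{proof}

\begin{lemma}\label{lem:burnM}
There is a time $k=O(n\min\{n,1+\log^*M_0\})$ at which $S_k\le62n^2L$.
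\end{lemma}
\begin{proof}
Raising a line decreases no line sum. Consequently,
\begin{align}\label{eq:run}
\text{a run of consecutive raising steps repeats no line and has length at most }2n.
\end{align}
Take reference time $0$. By \eqref{eq:rho} and Lemma~\ref{lem:fresh}, a step with $G_k>1$ either raises a line or updates a fresh line. The latter happens at most $2n$ times. By \eqref{eq:run}, some $k\le4n(n+1)$ has $G_k\le1$. This proves the quadratic bound.

For the other bound we use two facts, valid for every $t$. Write $X_t=\log(M_t+2)$.
\begin{itemize}
\item[(a)] If $M_t\le3$, then $S_k\le10n$ for some $k\in[t,t+2n]$.
\item[(b)] For some $k\in[t,t+2n]$, either $M_k\le3$ or $S_k\le2n(2L+X_t)$.
\end{itemize}
In (a), the mass stays at most $5$ by Lemma~\ref{lem:fresh}. Every later step with $G_k>5$ is then a raising step, and \eqref{eq:run} applies.

For (b), take reference time $t$. One of the steps $k\in[t,t+2n]$ updates a line that is not fresh. By symmetry, let it be row $i$, last updated at step $s\in[t,k)$. Assume $M_k>3$, so that $W_k>1$. If the row has ratio at least $1$, then $G_k\le1$. Otherwise \eqref{eq:rho} gives
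\[
G_k\le\log\frac{(\bfK\bfv_s)_i}{(\bfK\bfv_k)_i}\le L+\log\frac{\|\bfv_s\|_1}{\|\bfv_k\|_1}.
\]
Let $U'$ be the sum of the entries of $\bfu_k$ over the rows that are fresh at time $k$. These entries had the same values at time $s$, so
\[
1<W_k\le U'\|\bfv_k\|_1,\qquad e^{-L}U'\|\bfv_s\|_1\le M_s\le M_t+2.
\]
Thus $G_k\le2L+X_t$, which proves (b).

Now apply (b) repeatedly, starting from $t=0$ and using each new $k$ as the next $t$. If $M_k\le3$, we finish by (a). If not, and $X_t\le30nL$, then $S_k\le62n^2L$ and we are done. In the remaining case Lemma~\ref{lem:gap} gives
\[
M_k+2\le4nL+2nX_t+4\le X_t^2,
\]
so $X_k\le2\log X_t$. Since $30nL\ge90$ and $2\log(2\log x)\le\log x$ for $x\ge90$, two consecutive rounds of this kind replace $X_t$ by at most $\log X_t$. There are therefore $O(1+\log^*M_0)$ rounds, each of at most $2n$ steps.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $L\ge1$, $\|\bfC\|_\infty\le\gamma L$ and $0<\delta\le1$. From every positive initialization, Algorithm~\ref{alg:green} satisfies
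\begin{align}\label{eq:upM}
N=O\big(nL/\delta+n\log n+n\min\{n,\log^*M_0\}\big).
\end{align}
If the initialization has radius at most $R$, then also
\begin{align}\label{eq:upR}
N=O\big(nL/\delta+n\log(1+R)\big).
\end{align}
\end{theorem}
\begin{proof}
At the time given by Lemma~\ref{lem:burnM}, the gap is $O(n^2L)$ by Lemma~\ref{lem:gap}. Lemma~\ref{lem:finish} at that time gives \eqref{eq:upM}. For \eqref{eq:upR}, apply Lemma~\ref{lem:finish} at $t=4n$ and use Lemma~\ref{lem:burnR}.
\end{proof}

An iteration costs $O(n)$ arithmetic operations \cite{AWR,AG}. With the parameters of Lemma~\ref{lem:round} and $L=\|\bfC\|_\infty/\gamma$, we obtain the following consequence.

\begin{corollary}
Let $0<\varepsilon\le\|\bfC\|_\infty$. With $\gamma$ and $\delta$ as in Lemma~\ref{lem:round}, vanilla Greenkhorn followed by rounding solves \eqref{eq:OT} to accuracy $\varepsilon$, from any positive initialization, in
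\[
O\left(\frac{n^2\|\bfC\|_\infty^2\log n}{\varepsilon^2}+n^2\min\{n,\log^*M_0\}\right)
\]
arithmetic operations. The second term can be dropped when $M_0\le n^2$, and in particular when $\bfP_0=\bfK$ or $\bfP_0=\bfK/\|\bfK\|_1$.
\end{corollary}

\section{Initializations of Bounded Mass and Their Complexity}\label{sec:nlogn}
In this section we show that the term $n\log n$ in \eqref{eq:upM} is necessary. We take $\bfC=0$ and $\bfa=\bfb=\ones/n$. Write $U=\|\bfu\|_1$ and $V=\|\bfv\|_1$. Row $i$ has ratio $\xi_i=n\bfu_iV$, and column $j$ has ratio $n\bfv_jU$. The mass $M=UV$ is the average of the row ratios, and also of the column ratios. Greenkhorn chooses a line whose ratio maximizes $\psi$.

The idea is to keep most rows far below their targets while some column is always further below its own. Greenkhorn then raises the columns over and over. The mass it adds lands on a few rows, which it lowers, and this pushes the columns down again. We let more rows join this group as the run proceeds, at a rate chosen so that $n$ column updates reduce the logarithmic deficit of the neglected rows by only a constant factor.

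Fix $\lambda=10^8$ and $\beta=\lambda\log\lambda$. Let $Q$ be sufficiently large, let $\ell=\log Q$, and let $n\ge Q^6$. In this section, asymptotic notation refers to $Q\to\infty$ and is uniform in $n$ and in all indices. Define
\[
D(j)=Q\lambda^{-j/n}\quad(j\le0),\qquad (\bfv_0)_j=\frac1n e^{Q-D(j-n)}\quad(1\le j\le n).
\]
Since $\lambda^x-1\le\lambda x$ on $[0,1]$, at least $n/(\lambda Q)$ entries of $\bfv_0$ are at least $1/(en)$. Hence $V_0=\|\bfv_0\|_1$ lies in $[Q^{-2},1]$. Next define
\[
d_i=\min\Big\{Q-2\ell,\ \sqrt{n\ell/(\beta i)}\Big\},\qquad(\bfu_0)_i=\frac{e^{d_i-Q}}{nV_0}\quad(1\le i\le n).
\]
All entries of $\bfu_0$ and $\bfv_0$ lie in $[e^{-\lambda Q}/n,1/n]$. The counting function $m(s)=\#\{i:d_i\ge s\}$ satisfies
\begin{align}\label{eq:m}
m(s)=\Big\lfloor\frac{n\ell}{\beta s^2}\Big\rfloor\quad\text{for }\tfrac14Q^{2/3}\le s\le Q-2\ell,\qquad m(s)=0\quad\text{for }s>Q-2\ell.
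\end{align}

\begin{definition}[Good epochs]
For $j\ge0$, \emph{epoch} $j$ consists of the iterates reached after exactly $j$ column updates, together with the steps taken from them. The sum $V$ is constant on these iterates, and we set $D(j)=Q-\log(V/V_0)$. The epoch is \emph{good} if
\[
D(j)\ge Q^{2/3}\qquad\text{and}\qquad D(j+1-n)\ge4D(j).
\]
\end{definition}

The two definitions of $D(0)$ agree. In epoch $j$, a row that has never been updated has ratio $e^{d_i-D(j)}$. The first lemma describes the run during good epochs.

\begin{lemma}\label{lem:epochs}
Suppose that epochs $0,\dots,J-1$ are good.
\begin{itemize}
\item[(i)] Each epoch $j<J$ lowers finitely many rows and then raises a column of ratio $o(1)$. Moreover, $0<D(j)-D(j+1)\le1/Q$.
\item[(ii)] A row lowered in epoch $j<J$ has ratio between $\frac12D(j+1-n)$ and $2D(j-n)$ just before its update.
\item[(iii)] Up to and including the first iterate of epoch $J$, we have $M=o(1)$ and
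\[
\Lambda:=\sum_i\max\{0,\log\xi_i\}=o(n/Q).
\]
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on the steps. Suppose that the current iterate lies in epoch $j\le J$, and that every step so far has lowered a row or raised a column. Then $U$ has never increased and $V$ has never decreased. All ratios are at most $1$ initially. So the column ratios are still at most $1$, which gives $M\le1$. Every row that has been updated has ratio at least $1$.

By \eqref{eq:m}, at least $n/Q^3$ rows have $d_i=Q-2\ell$. Each has ratio at least $Q^{-2}$, whether or not it has been updated. Therefore
\begin{align}\label{eq:mass}
Q^{-5}\le M\le1.
\end{align}
A column update adds at most $1/n$ to $M$, so it multiplies $V$ by at most $1+Q^5/n\le1+1/Q$.

For $r\ge1$, let $w(r)$ be the value $1/(nU)$ assigned by the $r$-th column update. For $1-n\le r\le0$, let $w(r)=(\bfv_0)_{r+n}$. This sequence is nondecreasing, because $w(0)=1/n$ and $U\le1$ is nonincreasing. Among the columns, the largest score belongs to those with the smallest entry of $\bfv$. So each column update replaces a smallest entry, and in epoch $j$ the entries of $\bfv$ are $w(j+1-n),\dots,w(j)$ in some order.

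By \eqref{eq:mass}, throughout each epoch $r\le j$ up to the current iterate,
\[
\log U=D(r)-Q+\log(M/V_0)=D(r)-Q+O(\ell).
\]
It follows that $\log(nw(r))=Q-D(r)+O(\ell)$ for $1-n\le r\le j$. The smallest column ratio is therefore
\[
\eta=\exp\big(D(j)-D(j+1-n)+O(\ell)\big).
\]
If $j<J$, the epoch is good, so $\eta=o(1)$ and
\begin{align}\label{eq:level}
2D(j)\le\tfrac12D(j+1-n)\le\psi(\eta)\le\tfrac32D(j+1-n).
\end{align}
A row with $\xi_i<1$ has never been updated, so $\psi(\xi_i)\le-\log\xi_i\le D(j)$. By \eqref{eq:level}, no row with $\xi_i\le1$ is chosen. The next step thus lowers a row or raises a column of ratio $\eta$, which continues the induction. A lowered row keeps ratio $1$ until the epoch ends, so the epoch is finite. This proves (i).

A chosen row has $\xi_i\ge\psi(\xi_i)\ge\psi(\eta)$, which gives the lower bound in (ii). For $1\le j\le J$, the last step of epoch $j-1$ chooses a column, so at that moment every row has $\psi(\xi_i)\le\frac32D(j-n)$. That step multiplies the row ratios by at most $1+1/Q$. Hence, in epoch $j$,
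\begin{align}\label{eq:xi}
\xi_i\le2D(j-n)\le2\lambda Q\qquad\text{for all }i.
\end{align}
This also holds for $j=0$, and (ii) follows.

For (iii), note that $D(j)\ge\frac12Q^{2/3}$ for all $j\le J$. The rows with $d_i<\frac14Q^{2/3}$ have therefore never been updated, and their ratios are at most $\exp(-\frac14Q^{2/3})$. By \eqref{eq:m} there are $O(n\ell Q^{-4/3})$ other rows. Now \eqref{eq:xi} gives $M=O(\ell Q^{-1/3})$ and $\Lambda=O(n\ell^2Q^{-4/3})$.
\end{proof}

Put $y(j)=1/D(j)$. For real $j\le0$, the function $y(j)=\lambda^{j/n}/Q$ solves the delay equation $y'(j)=\frac\beta n\,y(j-n)$. The next lemma shows that Greenkhorn continues to follow this equation up to constant factors.

\begin{lemma}\label{lem:delay}
Suppose that epochs $0,\dots,J-1$ are good. For all integers $p<q\le J$ with $q-p\ge n/600$,
\begin{align}\label{eq:delay}
\frac{\beta(q-p)}{5n}\,y(p-n)\le y(q)-y(p)\le\frac{5\beta(q-p)}{n}\,y(q-n).
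\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:epochs}(i), $y$ is increasing on the integers up to $J$. It suffices to prove, for all integers $p\le q\le J$, that
\begin{align}\label{eq:delay0}
\frac\beta4\Big(\frac{q-p}n-o(1)\Big)y(p-n)\le y(q)-y(p)\le4\beta\Big(\frac{q-p}n+o(1)\Big)y(q-n).
\end{align}
For $q\le0$, this follows by integrating the delay equation. For $p<0<q$, it follows from the cases $(p,0)$ and $(0,q)$ and the monotonicity of $y$. So assume $0\le p\le q$. We compare the first iterates of epochs $p$ and $q$. The sums below run over the row updates between them, and $\xi$ denotes the ratio of the row just before its update.

First consider $nM$. Each column update adds $1-o(1)$ to it, and each row update removes $\xi-1=(1-o(1))\xi$. By Lemma~\ref{lem:epochs}(iii) the net change is $o(n)$. Hence
\begin{align}\label{eq:bal1}
\sum\xi=(1+o(1))(q-p)+o(n).
\end{align}

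Next consider $\Lambda$. A row update decreases it by $\log\xi$. In epoch $j$, a row with $d_i\ge D(j)$ has ratio at least $1$, while a row with $d_i<D(j)$ has never been updated. So the column update that ends epoch $j$ increases $\Lambda$ by exactly $\int_{D(j+1)}^{D(j)}m(s)\,ds$. The net change is $o(n/Q)$, and therefore
\begin{align}\label{eq:bal2}
\sum\log\xi=\int_{D(q)}^{D(p)}m(s)\,ds+o(n/Q)=\frac{n\ell}\beta\big(y(q)-y(p)\big)+o(n/Q).
\end{align}
In the last step we replaced $m(s)$ by $n\ell/(\beta s^2)$. By \eqref{eq:m}, this changes the integral by at most $Q+O(n\ell^2/Q^2)=o(n/Q)$.

By Lemma~\ref{lem:epochs}(ii), each $\xi$ lies in $[\frac12D(q-n),2D(p-n)]$. It also lies in $[Q^{2/3},2\lambda Q]$, so $\frac23\ell\le\log\xi\le\frac32\ell$. Consequently,
\[
\frac\ell3\,y(p-n)\sum\xi\le\sum\log\xi\le3\ell\,y(q-n)\sum\xi.
\]
Insert \eqref{eq:bal1} and \eqref{eq:bal2}, and use $y(q-n)\ge y(p-n)\ge1/(\lambda Q)$ to absorb the error $o(n/Q)$. This gives \eqref{eq:delay0}.
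\end{proof}

It remains to show that \eqref{eq:delay} keeps the epochs good. We do this by chaining the inequality over short intervals, a device familiar from the oscillation theory of delay equations \cite{GL}.

\begin{theorem}\label{thm:nlogn}
There are absolute constants $c,Q_0>0$ with the following property. Let $Q\ge Q_0$, $n\ge Q^6$, $\bfC=0$ and $\bfa=\bfb=\ones/n$. Then there is an initialization with $\bfu_0\le\bfa$, $\bfv_0\le\bfb$ and radius at most $10^8Q$ from which
\[
N\ge c\,n\log Q\qquad\text{for every }\delta\in(0,1].
\]
In particular, for all large $n$, some initialization with $M_0\le1$ requires $\Omega(n\log n)$ iterations.
\end{theorem}
\begin{proof}
We use the initialization above. Let $J\ge0$, and suppose that epochs $0,\dots,J-1$ are good. Taking $p=q-n$ in \eqref{eq:delay} gives
\begin{align}\label{eq:growth}
y(q)\le(1+5\beta)\,y(q-n)\qquad(q\le J).
\end{align}
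Put $t=J+1-n$ and $\sigma=\lfloor n/500\rfloor$, so that $\sigma-1\ge n/600$. The upper bound in \eqref{eq:delay}, followed by \eqref{eq:growth}, gives
\[
y(t)\le y(t-2\sigma)+\frac\beta{50}\,y(t-n)\le(1+5\beta)\,y(t-2\sigma-n)+\frac\beta{50}\,y(t-n).
\]
The lower bound in \eqref{eq:delay}, applied to the pairs $(t,J)$, $(J-\sigma+1,J)$ and $(t-2\sigma,t-\sigma)$, gives
\[
y(J)\ge\frac\beta6\,y(t-n),\qquad y(J)\ge\frac\beta{3000}\,y(t-\sigma)\ge\Big(\frac\beta{3000}\Big)^2y(t-2\sigma-n).
\]
Since $\beta>10^9$, we obtain
\[
\frac{y(t)}{y(J)}\le(1+5\beta)\Big(\frac{3000}\beta\Big)^2+\frac6{50}<\frac14.
\]
Thus $D(J+1-n)\ge4D(J)$, and epoch $J$ is good provided that $D(J)\ge Q^{2/3}$.

Iterating \eqref{eq:growth} gives $D(J)\ge Q(1+5\beta)^{-\lceil J/n\rceil}$. By induction, epoch $J$ is therefore good for every
\[
J\le n\Big\lfloor\frac{\log Q}{3\log(1+5\beta)}\Big\rfloor.
\]
In all these epochs $M_k=o(1)$ by Lemma~\ref{lem:epochs}(iii), so $E_k\ge2(1-M_k)>1$. Each epoch contains at least one step, which proves the bound. For the last claim, take $Q=n^{1/6}$.
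\end{proof}

\begin{remark}
These results also apply to the initialization $(\bfa,\bfb)$. Suppose that $\bfC_{ij}=\bfC'_{ij}+\gamma(\bfx_i+\bfy_j)$ with $\bfC,\bfC'\ge0$. The run on $\bfC$ from $(\bfa,\bfb)$ produces the same matrices as the run on $\bfC'$ from $(\bfa e^{-\bfx},\bfb e^{-\bfy})$, and $M_0\le1$. By \eqref{eq:upM}, the iteration bound of \cite{LYW} can be replaced by $O(nL'/\delta+n\log n)$, where $L'=\max\{1,\|\bfC'\|_\infty/\gamma\}$. The term $n\log n$ cannot be dropped here either, since the initialization of Theorem~\ref{thm:nlogn} has this form with $\bfC'=0$ and $\bfx,\bfy\ge0$.
\end{remark}

\section{Arbitrary Initializations and Their Complexity}
In the proof of Lemma~\ref{lem:burnM}, $O(n)$ steps replace a very large mass by roughly its logarithm. We now show that Greenkhorn can be made this slow on every instance.

\begin{theorem}\label{thm:tower}
Let $\bfa,\bfb>0$, $\bfC\ge0$ and $\gamma>0$ be arbitrary, with $\|\bfC\|_\infty\le\gamma L$. Put $\kappa=e^{-L}$ and $\mu=\min_j\bfb_j$, and define
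\[
z_0=\frac{100n^2}{\kappa^2\mu},\qquad z_{s+1}=\exp(z_s^2).
\]
For every integer $1\le m\le n$, there is an initialization with entries in $[1/z_{m+1},z_m]$ such that, for all $k<m(n-1)$,
\[
E_k>2\qquad\text{and}\qquad\la\bfC,\widehat\bfP_k\ra\ge\la\bfC,\bfa\bfb^\tran\ra-\frac{6\|\bfC\|_\infty}n.
\]
\end{theorem}
\begin{proof}
Relabel the columns so that $\bfb_1$ and $\bfb_2$ are the two smallest targets. Set
\[
(\bfu_0)_i=\begin{cases}z_i,&i\le m,\\ z_0,&i>m,\end{cases}\qquad
(\bfv_0)_j=\begin{cases}1,&j\le2,\\ 1/z_{m+1},&j\ge3.\end{cases}
\]
We claim that the run begins with stages $s=m,m-1,\dots,1$, where stage $s$ raises each of the columns $3,\dots,n$ once and then lowers row $s$. We prove this together with the following invariant, which holds before every step of stage $s$.
\begin{itemize}
\item We have $\bfu_i=z_i$ for $i\le s$, $\bfu_i\le z_0$ for $i>s$, and $\bfv_1=\bfv_2=1$. Every row has ratio at least $1$.
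\item A column $j\ge3$ not yet raised in this stage is \emph{waiting} and has $\bfv_j\le1/(\kappa z_{s+1})$. Every other column $j\ge3$ has sum $\bfb_j$, and hence $\bfv_j\le1/(\kappa z_s)$.
\end{itemize}
The invariant holds initially, since all row sums are at least $2\kappa z_0>1$.

Under the invariant $\|\bfv\|_1\le3$, so the sum $r$ of row $s$ satisfies
\[
2\kappa z_s\le z_s(\bfK_{s1}+\bfK_{s2})\le r\le3z_s.
\]
Every other row has sum at most $3z_{s-1}$. Column $j\in\{1,2\}$ has sum between $\kappa z_s>1$ and $z_s\bfK_{sj}+nz_{s-1}$. Also $nz_{s-1}\le\kappa z_s/2$, because $z_s\ge z_0z_{s-1}$. We conclude that:
\begin{itemize}
\item[(a)] a waiting column has sum at most $\tau_s:=nz_s/(\kappa z_{s+1})<\mu$;
\item[(b)] every other line has ratio at least $1$ and, unless it is row $s$, sum at most $r-\kappa z_s/2$.
\end{itemize}

By (a) and the inequality $en/(\kappa\mu)\le z_s$, a waiting column has score at least
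\[
\mu\big(\log(\mu/\tau_s)-1\big)\ge\mu(z_s^2-2\log z_s)>3z_s.
\]
By (b) and \eqref{eq:rho}, all other scores are at most $3z_s$. So Greenkhorn raises a waiting column as long as there is one, and this preserves the invariant.

Suppose that no column is waiting. Since $\rho(\cdot,r)$ is decreasing on $(0,r]$ and $\kappa z_s/2\ge15\sqrt{z_s}$,
\[
\rho(\bfa_s,r)\ge\rho(1,r)\ge r-1-\log(3z_s)>r-\kappa z_s/2.
\]
By (b), row $s$ is chosen. Afterwards $\bfu_s\le1/(2\kappa)\le z_0$, and $\bfv_j\le1/(\kappa z_s)$ for all $j\ge3$. This is the invariant at the start of stage $s-1$, so the claim holds.

For $k<m(n-1)$ we thus have $M_k\ge2\kappa z_1>2$, and so $E_k>2$. In every row of $\bfP_k$, the columns $3,\dots,n$ carry a fraction at most $n/(2\kappa^2z_1)<1/n$ of the mass. The matrix $\bfP''$ in the rounding procedure therefore has mass $\theta<\bfb_1+\bfb_2+1/n\le3/n$. With the residuals $\bfx,\bfy$ of that procedure, $\widehat\bfP_k\ge\bfx\bfy^\tran$ entrywise. The matrix $\bfa\bfb^\tran-\bfx\bfy^\tran$ is nonnegative and has mass $1-(1-\theta)^2\le6/n$. The bound on the cost follows.
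\end{proof}

\begin{remark}
Take uniform marginals, $\bfC=\ones\ones^\tran-\mathbf I$ and $m=n$. The optimal cost is $0$, but each of the first $n(n-1)$ rounded iterates costs at least $1-7/n$. Such an initialization exists for every $\gamma$. Since an iteration takes $\Theta(n)$ operations in the standard implementation, Greenkhorn can need $\Omega(n^3)$ operations to reach constant accuracy. So the Sinkhorn guarantee of \cite{LYW}, which is uniform over all initializations, is false for Greenkhorn. Lifting the marginals does not help, because it leaves uniform marginals unchanged.
\end{remark}

One might hope to avoid this behavior by using a different score. The next theorem rules out every $f$-divergence, including the absolute violation $|q-p|$.

\begin{theorem}\label{thm:rules}
Let $\chi:(0,\infty)\to[0,\infty)$ be convex and vanish exactly at $1$. Run Algorithm~\ref{alg:green} with the score $p\,\chi(q/p)$ in place of $\rho(p,q)$, and with $\delta\le1$.
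\begin{itemize}
\item[(i)] If $\chi(0+)=\infty$, then for uniform marginals and any $\bfC$ and $\gamma$, some initialization has $N\ge n(n-1)$.
\item[(ii)] If $\chi(0+)<\infty$, then for all sufficiently large $n$ there is an instance with $\bfC=0$ on which $N$ is unbounded over the initializations with $M_0\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
The function $\chi$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$.

For (i), repeat the proof of Theorem~\ref{thm:tower} with $m=n$. Choose each $z_{s+1}\ge\exp(z_s^2)$ so large that $\chi(n\tau_s)>\chi(3nz_s)$. Statements (a) and (b) still follow from the invariant, and they show that waiting columns are chosen first. When no column is waiting, all ratios are at least $1$ and row $s$ has the strictly largest one. Since all targets are equal, it is chosen. The run thus has the same stages as before.

For (ii), extend $\chi$ continuously to $0$. Take $n$ so large that $\chi(0)/(n-1)$ is smaller than both $\chi(2)/4$ and $\chi(1/2)/2$. Let $\bfa_1=1/4$ and $\bfb_1=1/2$, and spread the remaining mass of each marginal uniformly. Set
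\[
\bfu_0=(1/2,\eta,\dots,\eta),\qquad\bfv_0=(1,\eta,\dots,\eta).
\]
When $\eta=0$, the matrix has one nonzero entry, which alternates between $1/2$ and $1/4$. Row $1$ and column $1$ alternately have the strictly largest score, and $E_k=3/2$ for all $k$. By continuity, for any given number of steps, every sufficiently small $\eta>0$ leads to the same choices and keeps $E_k>1$ and $M_0\le1$.
\end{proof}

For the sharp formula we also need a lower bound of order $nL/\delta$. It comes from the familiar slow drift between two slightly unbalanced blocks; compare the results for Sinkhorn in \cite{He2,Wang}. We claim no novelty for this mechanism and give the proof in the appendix.

\begin{lemma}\label{lem:drift}
Let $0<\delta\le1/300$ and $L\ge4\log(1/\delta)$. There is an instance with $\|\bfC\|_\infty=\gamma L$ on which, starting from $(2\bfa,\bfb)$, every sequence of line updates that reaches marginal error at most $\delta$ has length at least $nL/(12000\,\delta)$.
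\end{lemma}

We can now state the main result. Let $\mathcal N(n,L,\delta,R)$ be the supremum of $N$ over all instances of size $n$ with positive marginals and $\|\bfC\|_\infty\le\gamma L$, and over all initializations of radius at most $R$.

\begin{theorem}\label{thm:main}
For $n\ge3$, $0<\delta\le1/300$, $L\ge4\log(1/\delta)$ and $1\le R\le\infty$,
\[
\mathcal N(n,L,\delta,R)=\Theta\left(\frac{nL}\delta+n\log\min\{n,R\}+n\min\{n,\log^*R\}\right),
\]
with absolute implied constants. In particular, the worst case over all initializations is $\Theta(nL/\delta+n^2)$.
\end{theorem}
\begin{proof}
For $R\le n$, the upper bound follows from \eqref{eq:upR}. For $R>n$, it follows from \eqref{eq:upM}, since $M_0\le e^{2R}$.

For the lower bound it suffices to treat the three terms separately. Lemma~\ref{lem:drift} gives the first, as its initialization has radius $\log2$.

For the second, put $Q=\min\{10^{-8}R,n^{1/6}\}$. If $Q\ge Q_0$, apply Theorem~\ref{thm:nlogn}. Otherwise $\min\{n,R\}$ is bounded by an absolute constant, and the second term is dominated by the first.

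For the third, use Theorem~\ref{thm:tower} with uniform marginals, $\bfC=0$ and $\kappa=1/e$, so that $z_0=100e^2n^3$. Its initialization has radius at most $\log(nz_{m+1})\le z_{m+1}$, and
\[
\log^*z_{m+1}\le\log^*z_0+2m+2.
\]
Suppose that $\log^*R\ge2\log^*z_0+10$, and take $m=\min\{n,\lceil\frac14\log^*R\rceil\}$. Then $\log^*z_{m+1}<\log^*R$, so the radius is at most $R$, and $N\ge m(n-1)$. In the opposite case $\log^*R=O(\log^*n)$. Then $\log^*R=O(1+\log\min\{n,R\})$, and the third term is dominated by the first two.
\end{proof}

\begin{remark}
Lemma~\ref{lem:drift} holds for every update order. Combined with Theorem~\ref{thm:rules}, it shows that, for these parameters and $n$ large depending on $\chi$, no $f$-divergence rule improves on the worst case $\Theta(nL/\delta+n^2)$ by more than a constant factor.
\end{remark}

\section{Conclusion}
We have determined, up to absolute constants, how the worst-case stopping time of Greenkhorn depends on its initialization when $\delta\le1/300$ and $L\ge4\log(1/\delta)$. For initializations of mass at most $1$, the price is an additive term of order $n\log n$, which the usual OT complexity absorbs. For larger masses there is a further term that grows like $n\log^*M_0$ until it reaches $n^2$. The Greenkhorn guarantee of \cite{LYW} for OT thus extends to every initialization that is not tower-sized, but not to all initializations. Theorem~\ref{thm:main} concerns the marginal stopping rule; among our lower bounds, only Theorem~\ref{thm:tower} is also stated for the rounded transport cost.

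\appendix
\section{Supplementary Proofs for Lemmas~\ref{lem:radius} and~\ref{lem:drift}}
\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Normalize the exact scaling so that $\|\bfv_*\|_1=1$. The entries of $\bfu_*/\bfa=1/(\bfK\bfv_*)$ then lie in $[1,e^L]$. Hence $\|\bfu_*\|_1\in[1,e^L]$, and the entries of $\bfv_*/\bfb=1/(\bfK^\tran\bfu_*)$ lie in $[e^{-L},e^L]$. This proves the claim for $k=0$. An update of row $i$ gives $(\bfu_{k+1}/\bfu_*)_i=(\bfK\bfv_*)_i/(\bfK\bfv_k)_i$, whose logarithm is at most $\|\log(\bfv_k/\bfv_*)\|_\infty$ in absolute value. Column updates are symmetric, so the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Split the indices into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and write $\bfx(A)=\sum_{i\in A}\bfx_i$. Let $\bfa$ and $\bfb$ be constant on each set, with
\[
\bfa(A)=\tfrac12+2\delta,\qquad\bfa(B)=\tfrac12-2\delta,\qquad\bfb(A)=\bfb(B)=\tfrac12.
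\]
All targets are at most $2/n$. Let $\bfC$ be $0$ on $A\times A$ and $B\times B$, and $\gamma L$ elsewhere. Since $e^{-L}\le\delta^4$, all initial ratios are within $5\delta$ of $1$. In this range $\psi(t)\le(t-1)^2$, so $S_0\le50\delta^2$. Lemma~\ref{lem:gap} gives
\[
T_0\le15L\delta\le L/20.
\]

Suppose that $N'$ updates lead to a pair $(\bfu,\bfv)$ with marginal error at most $\delta$. The rows in $A$ then carry at least $\delta$ more mass than the columns in $A$. So the block $A\times B$ has mass at least $\delta$, and
\[
\bfu(A)\bfv(B)\ge\delta e^L\ge e^{3L/4}.
\]
The total mass is at most $2$, so $\bfu(A)\bfv(A)\cdot\bfu(B)\bfv(B)\le1$. Hence one of $\bfu(B)$ and $\bfv(A)$ is at most $e^{-3L/8}$. Both were at least $1/2$ initially. In the first case, Jensen's inequality and $L>22$ give
\[
\sum_{i\in B}\bfa_i\log\frac{(\bfu_0)_i}{\bfu_i}\ge\bfa(B)\log\frac{\bfu_0(B)}{\bfu(B)}\ge0.49\Big(\frac{3L}8-\log2\Big)\ge\frac L8.
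\]
The second case is the same, with the columns in $A$.

Let the $k$-th update act on a line with target $p_k$, ratio $t_k$ and score $\rho_k$. We have just shown that $\sum_kp_k|\log t_k|\ge L/8$. For all $t>0$,
\[
|\log t|\le\psi(t)+\sqrt{2\psi(t)},
\]
because $\psi(t)\ge(\log t)^2/2$ for $t\ge1$ and $\psi(t)\ge(1-t)^2/2$ for $t\le1$. By Lemma~\ref{lem:gain}, $\sum_k\rho_k\le T_0$. The Cauchy--Schwarz inequality now yields
\[
\frac L8\le\sum_k\big(\rho_k+\sqrt{2p_k\rho_k}\big)\le T_0+2\sqrt{N'T_0/n}\le\frac L{20}+2\sqrt{15N'L\delta/n}.
\]
Rearranging gives $N'\ge nL/(12000\,\delta)$.
\end{proof}
\end{document}
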